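# Rate-Memory Trade-Off of the Hybrid-CSIT MISO Broadcast Channel for Any Number of Perfect-CSIT Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter with $L\ge2$ antennas serves $K_P\ge1$ cache-aided users whose channels it knows perfectly and $K_F\ge1$ whose channels it knows only to finite precision. Bazco-Nogueras and Elia studied the high-SNR delivery time for $K_P\le L$ and left $K_P>L$ open. We treat every $K_P$, assuming generic fading known to the receivers and at least as many files as users. Under uncoded placement, an explicit linear program gives the optimal normalized delivery time to within less than two file-transmission times. We also determine exactly when the closed form known for $K_P\le L$ remains optimal. For general placement we characterize the trade-off within a factor of 2, whereas the earlier factor of 2.01 required $K_P\le L$. The results refute the expectation that $K_P$ perfect-CSIT users cost as much as $\lceil K_P/L\rceil$ finite-precision users.

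## I. Introduction

Coded caching lets one transmission serve several users who want different files [2]. On a shared link its performance is known exactly under uncoded placement [3], [4], and within a factor of about two in general [5], [6]. With several transmit antennas, it can be combined with zero-forcing [7] or with interference alignment [9], [10].

Both combinations need channel state information at the transmitter (CSIT). The case in which all users have the same partial CSIT was studied in [11], and the case in which the users take turns providing it in [8]. In the *hybrid* setting, a fixed set of users provides perfect CSIT and the others provide only finite precision. Without caches, this is the "PN" problem of [12].

The closest work to ours is [1], which added caches to the hybrid setting. For $K_P\le L$, it states that the optimal delivery time under uncoded placement is that of a shared link with $K_F+1$ users, and that coded placement gains at most a factor of 2.00884. For $K_P>L$ it gives no converse, and it expects $K_F+\lceil K_P/L\rceil$ to replace $K_F+1$. We know of no later result for this regime.

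In this work we remove the restriction $K_P\le L$. The converse sorts the requested bits by the number of finite-precision users that store or want them, and applies submodularity along this order. The scheme uses a *staircase* placement, in which bits stored by fewer finite-precision users are stored by more perfect-CSIT users. Its delivery combines the multicast alignment of [9] with piggybacking in the spirit of [13]. A discrete maximum principle shows that staircases come within a constant of the converse.

*Notation.* We write $[n]=\{1,\dots,n\}$ and $x^+=\max(x,0)$, and $\binom nk=0$ for $k>n$. Sizes are measured in files.

## II. System Model and Problem Definition

### A. Communication Channel

There are $K=K_F+K_P$ single-antenna users, with $K_F,K_P\ge1$, and $L\ge2$ transmit antennas. User $k$ receives
$$Y_k(t)=\mathbf h_k(t)\mathbf X(t)+\zeta_k(t),\qquad t\in[\tau],$$
where the noises are i.i.d. $\mathcal{CN}(0,1)$ and $\mathbb E|X_\ell(t)|^2\le P$. The collection $\mathcal H$ of all channel coefficients is known to the receivers.

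### B. Cache-Aided Network

The library consists of $N\ge K$ independent uniform files $W_1,\dots,W_N$ of $B$ bits each. Before the demands are known, user $k$ stores a function $Z_k$ of the library, of at most $MB$ bits. We put $\gamma=M/N\in[0,1]$. The placement is *uncoded* if every $Z_k$ is a subset of the library bits. User $k$ then requests $W_{d_k}$.

### C. Hybrid CSIT

Users $1,\dots,K_F$ are the *F-users* and the others are the *P-users*. The encoder may use the channel coefficients of the P-users, but not those of the F-users.

The coefficients satisfy the bounded density assumption of [12]. Their magnitudes are bounded, and any $n$ of them have a joint density at most $f_{\max}^n$ conditionally on any others. We assume this for the P-users as well, so that their channels are generic.

### D. Problem Definition

Let $T^\star(P)$ be the infimum of the ratios $\tau/B$ for which the error probability vanishes for all demands as $B\to\infty$. The normalized delivery time is $\mathrm{NDT}=\lim_{P\to\infty}T^\star(P)\log P$. Our bounds hold for both the upper and the lower limit. We write $\mathrm{NDT}_u$ when the placement must be uncoded.

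## III. Main Results

The assumptions of Section II hold throughout. Put $\Lambda=K_F+1$. Let $R_n(\gamma)$ be the shared-link delivery time with $n$ users, which interpolates the points $(j/n,\,(n-j)/(j+1))$ linearly. Equivalently,
$$R_n(\gamma)=\max_{j\in\{0,1,\dots\}}\frac{(n+1)(2j+2-n\gamma)}{(j+1)(j+2)}-1, \tag{1}$$
where the maximum is attained when $j\le n\gamma\le j+1$.

Let $(S,U)$ be a random pair in $\{0,\dots,K_F\}\times\{0,\dots,K_P\}$. It represents the numbers of F-users and P-users that store a random library bit. Define
$$\psi(u)=1-\frac u{K_P}+\frac1L\binom{(K_P-L)^+}{u+1}\Big/\binom{K_P}{u},$$
$$J_m=\mathbb E\Big[\frac{K_F-S}{S+1}\,\mathbf 1\{S\ge m\}+\psi(U)\,\mathbf 1\{S\le m\}\Big],$$
$$T_{\rm lb}=\min\Big\{\max_{m\ge0}J_m\ :\ \mathbb ES\le K_F\gamma,\ \ \mathbb EU\le K_P\gamma\Big\}. \tag{2}$$
Since $J_m=J_{K_F}$ for $m\ge K_F$, this is a finite linear program in the law of $(S,U)$.

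**Theorem 1 (uncoded placement).** *The following hold for every $K_P\ge1$.*

*(a) The optimal delivery time satisfies*
$$T_{\rm lb}\le \mathrm{NDT}_u\le T_{\rm lb}+2-\frac1L .$$

*(b) We have $T_{\rm lb}\ge R_\Lambda(\gamma)$. Write $\Lambda\gamma=q+\lambda$ with $q\in\{0,\dots,K_F\}$ and $\lambda\in[0,1]$, and let*
$$y=\frac{\lambda(q+1)}{\lambda(q+1)+(1-\lambda)(\Lambda-q)}.$$
*Then $\mathrm{NDT}_u=R_\Lambda(\gamma)$ if and only if*
$$K_P(1-y)\le L\qquad\text{and}\qquad\big(K_Py\le L\ \text{ or }\ q=K_F\big). \tag{3}$$

*(c) If $\gamma>0$, then $\mathrm{NDT}_u\le R_\Lambda(\gamma)+\dfrac{2\sqrt L+1}{L\gamma}$.*

*Proof.* The schemes are in Section IV and the converse is in Section V-B. ∎

**Remark 1.** The gap in (a) is bounded independently of $K_F$, $K_P$, $L$ and $\gamma$. Hence $\mathrm{NDT}_u/T_{\rm lb}\to1$ along any sequence of networks whose delivery time grows.

**Remark 2.** Condition (3) always holds when $K_P\le L$, which recovers [1, Theorem 1]. When $L<K_P<2L$, it holds on a subinterval of every linear segment of $R_\Lambda$. For example, if $K_F=1$, $K_P=3$ and $L=2$, it holds exactly for $\gamma\in[\frac14,\frac25]\cup[\frac35,1]$. By (c), for fixed $\gamma>0$ the same formula becomes exact as $L\to\infty$, uniformly in $K_F$ and $K_P$.

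For general placement, let $T_{\rm al}(\gamma)$ interpolate linearly the values
$$T_{\rm al}(j/K)=\Big[\binom K{j+1}-\Big(1-\frac1L\Big)\binom{K_P-1}{j+1}\Big]\Big/\binom Kj,\qquad j=0,\dots,K.$$

**Theorem 2 (general placement).** *For every $K_P\ge1$,*
$$\tfrac12T_{\rm al}\le\mathrm{NDT}\le\mathrm{NDT}_u\le T_{\rm al}.$$
*In particular, $\frac12R_\Lambda(\gamma)\le\mathrm{NDT}\le R_\Lambda(\gamma)$ whenever (3) holds.*

*Proof.* The scheme is in Section IV-E and the converse is in Section V-C. ∎

**Remark 3.** The value $R_{K_F+\lceil K_P/L\rceil}(\gamma)$ expected in [1] can exceed the optimum by an unbounded factor. For $K_F=1$, $K_P=L^2$ and $\gamma=1/L$, it is at least $(L^2-1)/(2L+1)$, whereas $T_{\rm al}<3$.

**Remark 4.** The converse in [1] proves its entropy comparison for an ordering in which the P-user comes last, and then averages over all orderings. The comparison can fail when the P-user precedes an F-user, since a message can be zero-forced at the P-user. We therefore do not use that converse. Section V confirms the conclusions of [1] by a different argument.

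We record two facts about (2). First,
$$\psi(u)\ge1-\frac u{K_P},\qquad \psi(u)\ge\frac{K_P-u}{L(u+1)}. \tag{4}$$
The first bound is an equality exactly when $u\ge K_P-L$. The second is the union bound on the probability that a random set of $u+1$ P-users meets a fixed set of $\min(L,K_P)$ P-users.

Second, let $1=\beta_0\ge\beta_1\ge\cdots$ be eventually zero. Averaging the $J_m$ with weights $\beta_m-\beta_{m+1}$ gives
$$\max_mJ_m\ge\mathbb E\Big[\frac{K_F-S}{S+1}(1-\beta_{S+1})+\psi(U)\beta_S\Big]. \tag{5}$$

## IV. Achievability of Theorem 1 and Theorem 2

"In time $T$" means with normalized delivery time arbitrarily close to $T$. We ignore rounding and use memory sharing freely.

### A. Placement

All files are cut into parts in the same way. A part of *type* $(s,u)$ is divided into equal subfiles $W_{n,\chi,\mathcal U}$. Here $\chi$ ranges over the sets of $\min(s,K_F)$ F-users, and $\mathcal U$ over the sets of $\min(u,K_P)$ P-users. The subfile is stored by the users in $\chi\cup\mathcal U$.

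As in [2], such a part is delivered through two families of coded messages:

- the *F-messages* $\bigoplus_{k\in\chi}W_{d_k,\chi\setminus k,\mathcal U}$, with $|\chi|=s+1$;
- the *P-messages* $\bigoplus_{p\in\mathcal G}W_{d_p,\chi,\mathcal G\setminus p}$, with $|\mathcal G|=u+1$.

If the part has size $x$, these families have total sizes $\frac{(K_F-s)^+}{s+1}x$ and $\frac{(K_P-u)^+}{u+1}x$. An F-message is known to the P-users in its set $\mathcal U$. A P-message is known to the F-users in its set $\chi$.

### B. Transmitted and Received Signals

The next lemma is the multicast alignment scheme of [9], based on [10], with F-users added as listeners.

**Lemma 1.** *Consider equal packets of total size $G$, each addressed to $j$ P-users. Suppose that the packets addressed to any one P-user have total size at most $D\le G$. Suppose also that a set $\chi$ of F-users knows all the packets except a subcollection of total size $\phi$. Then every P-user can obtain its packets, and every user in $\chi$ all the packets, in time*
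$$\max\{\phi,\ D+(G-D)/L\}.$$

*Proof.* Fix an integer $n$ and let $e=L(K_P-j)$. For packet $i$, consider the $e$ channel coefficients of the P-users to which it is not addressed. Let $\mathcal M_i$ be the set of the $n^e$ monomials in these coefficients with all exponents below $n$. In one block, packet $i$ contributes $Ln^e$ symbols $w_{i,\ell,m}$, and antenna $\ell$ sends
$$X_\ell(t)=\sum_i\xi_i(t)\sum_{m\in\mathcal M_i}m(t)\,w_{i,\ell,m},$$
where the $\xi_i(t)$ are constants.

At user $k$, the symbol $w_{i,\ell,m}$ multiplies the monomial $\xi_ih_{k,\ell}m$. If $k$ is an F-user or an addressee of packet $i$, these $Ln^e$ monomials are distinct. At any other P-user they take at most $(n+1)^e$ values. Different packets give different monomials because of $\xi_i$. The users in $\chi$ subtract the packets they know.

Take the block length to be the largest number of monomials that remain at a P-user or a user in $\chi$. The matrix of these monomials over the block has a maximal minor that is a nonzero polynomial, because its rows involve disjoint variables. Choose the $\xi_i(t)$ so that these finitely many minors remain nonzero polynomials in the channel coefficients.

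By bounded density, the probability that a minor is smaller than $\delta$ in magnitude vanishes with $\delta$, uniformly given the earlier blocks. Hence QAM symbols carrying $(1-\epsilon)\log P$ bits are recovered by zero-forcing with a block error probability that vanishes as $P\to\infty$. An outer code of rate close to one corrects the remaining errors. Dividing the block length by $Ln^e$ and letting $n\to\infty$ gives the claim. ∎

Put $\mu=(K_P+1)/L$.

**Lemma 2.** *Take a part of type $(s,u)$ and size $x$. If $s\ge1$, take also a part of type $(s-1,u')$ and size $x'$, with $u'>u$. Let $\phi=\frac{(K_F-s+1)^+}{s}x'$, or $\phi=0$ if $s=0$. The first part can be delivered to the P-users, and the second to the F-users, in total time*
$$\max\Big\{\phi,\ \frac{\mu x}{u+1}+\Big(1-\frac2L\Big)x\Big\}.$$

*Proof.* If $u\ge K_P$, there are no P-messages, and we broadcast the F-messages. Otherwise, treat the sets $\chi$ of size $\min(s,K_F)$ one after another.

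Split the F-message indexed by $(\chi,\mathcal U)$ equally among the subsets $\mathcal G\subseteq\mathcal U$ of size $u+1$. Such subsets exist because $u'>u$. Concatenate the pieces assigned to each $\mathcal G$. Add the resulting string to the P-message indexed by $(\chi,\mathcal G)$, padding the shorter one with zeros. The users in $\mathcal G$ know the first summand and the users in $\chi$ know the second, so it suffices to deliver the sums.

Let $\pi=\frac{K_P-u}{u+1}x$. If $\phi\ge\pi$, broadcast the sums in time $\phi$. Otherwise apply Lemma 1. Summed over $\chi$, its parameters are $G=\pi$, $D=(1-u/K_P)x\le x$ and $\phi$. Finally,
$$\frac\pi L+\Big(1-\frac1L\Big)x=\frac{\mu x}{u+1}+\Big(1-\frac2L\Big)x .$$
∎

### C. Delivery Time in Theorem 1(a)

A *staircase* is a sequence of integers $u_0>u_1>\dots>u_q\ge0$, of any length. It determines positive sizes $x_0,\dots,x_q$ with sum one through
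$$\frac{\Lambda x_{s-1}}{s}=\frac{\mu x_s}{u_s+1},\qquad 1\le s\le q. \tag{6}$$
Define
$$\bar s=\sum_s sx_s,\qquad \bar u=\sum_su_sx_s,\qquad \Theta=\sum_{s=0}^q\frac{\mu x_s}{u_s+1}+\frac{\Lambda x_q}{q+1}.$$

Give part $s$ the type $(s,u_s)$ and the size $x_s$. This uses cache fractions of at most $\bar s/K_F$ at the F-users and $\bar u/K_P$ at the P-users.

Apply Lemma 2 for $s=0,\dots,q$, and then broadcast the F-messages of part $q$. In round $s$, (6) gives $\phi\le\mu x_s/(u_s+1)$. The total time is therefore at most $\Theta+1-2/L$.

**Lemma 3.** *Consider finite mixtures of staircases whose average $\bar s$ is at most $K_F\gamma$ and whose average $\bar u$ is at most $K_P\gamma$. The infimum of their average $\Theta$ is at most $T_{\rm lb}+1+1/L$.*

The proof is in Appendix A. Memory sharing now gives the upper bound in Theorem 1(a).

### D. Delivery Time in Theorem 1(b) and 1(c)

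*Part (b).* The values of $y$ allowed by (3) form an interval whose endpoints are multiples of $1/K_P$, and $y$ increases with $\lambda$. Since $R_\Lambda$ is linear on the segment, we may assume that $u=K_Py$ is an integer. Put
$$x_{q-1}=\frac{(1-\lambda)q}{\Lambda},\quad x'=\frac{(1-\lambda)(\Lambda-q)}\Lambda,\quad x''=\frac{\lambda(q+1)}\Lambda,\quad x_{q+1}=\frac{\lambda(K_F-q)}\Lambda. \tag{7}$$
Use three parts, of types $(q-1,K_P)$, $(q,u)$ and $(q+1,0)$. Their sizes are $x_{q-1}$, $x_q=x'+x''$ and $x_{q+1}$. Note that $x''=yx_q$, and that every user stores a fraction $\gamma$. Delivery has three steps.

1. For each $\chi$ of size $q$, serve all P-users at once from the middle part, as in [7]. Each symbol is zero-forced at the $K_P-u-1\le L-1$ other P-users that do not store it. Superpose the F-messages of the first part, which all P-users know. The P-users need total time $x'$, and so do the F-messages when $q\ge1$.
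2. If $q<K_F$, send each F-message $(\chi,\mathcal U)$ of the middle part. At the same time, zero-force the subfiles of the last part with index $\chi$ to the $u\le L$ users in $\mathcal U$. This takes time $\frac{K_F-q}{q+1}x_q$. Each P-user is served for a fraction $y$ of that time, which equals $x_{q+1}$.
3. Broadcast the F-messages of the last part.

In the first two steps, the users in $\chi$ cancel all the symbols sent to P-users. The total time is
$$\frac{\Lambda x'}{q+1}+\frac{\Lambda x_{q+1}}{q+2}=(1-\lambda)\frac{\Lambda-q}{q+1}+\lambda\frac{\Lambda-q-1}{q+2}=R_\Lambda(\gamma).$$

*Part (c).* Let $0\le q\le K_F$ and $0\le u\le K_P$ be integers. Use a fully P-cached part of type $(q-1,K_P+1)$ and size $q/\Lambda$, and a part of type $(q,u)$ and size $1-q/\Lambda$. No user stores more than a fraction $q/\Lambda+u/K_P$.

Lemma 2, followed by a broadcast of the remaining F-messages, takes time at most
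$$\frac{\Lambda-q}{q+1}+\frac1L\cdot\frac{K_P-u}{u+1}.$$
The same bound is trivial for $q=\Lambda$. Memory sharing over $q$ and $u$ gives, for $0<\epsilon<\gamma$,
$$\mathrm{NDT}_u\le R_\Lambda(\gamma-\epsilon)+R_{K_P}(\epsilon)/L .$$
By (1), the slope of any $R_n$ at $\gamma$ is at most $\gamma^{-2}$ in magnitude, and $R_n(1)=0$. Hence
$$\mathrm{NDT}_u\le R_\Lambda(\gamma)+\frac1{\gamma-\epsilon}-\frac1\gamma+\frac1{L\epsilon}.$$
The choice $\epsilon=\gamma/(1+\sqrt L)$ proves (c).

### E. Delivery Time in Theorem 2

Let $j=K\gamma$ be an integer, and use the placement and coded messages of [2] for all $K$ users. The messages whose lowest-numbered addressee is $k$ have total size $\binom{K-k}j/\binom Kj$. Let $\bar A_n(\gamma)$ be the sum of these sizes over $k\le n$, interpolated linearly in $\gamma$.

Broadcast every message that has an F-user among its addressees, in time $\bar A_{K_F}$. Send the others by Lemma 1, with $G=\bar A_K-\bar A_{K_F}$ and $D=\bar A_{K_F+1}-\bar A_{K_F}$. The total time is
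$$\Big(1-\frac1L\Big)\bar A_{K_F+1}+\frac1L\bar A_K=T_{\rm al}. \tag{8}$$

## V. Converse of Theorem 1 and Theorem 2

### A. Lower Bounding the Achievable Delivery Time

Fix a code with error probability at most $\varepsilon$, and put $T=\tau\log P/B$. We consider demands with distinct files. The symbol $\gtrsim$ hides terms of order $\varepsilon+1/B+(\tau/B)\log\log P$. These vanish when $B\to\infty$, $\varepsilon\to0$ and then $P\to\infty$.

For a function $V$ of the library, define
$$I_k(V)=\tfrac1BI(\mathbf X^{[\tau]};Y_k^{[\tau]}\mid V,\mathcal H).$$
Define $I_*(V)$ in the same way with the outputs of all users. These quantities can only decrease when $V$ is enlarged, and $T\gtrsim I_k(V)$.

**Lemma 4.** *(i) If $k$ is an F-user and $j$ is any user, then $I_k(V)\gtrsim I_j(V)$.*

*(ii) If $\mathcal B$ is any set of $\min(L,K)$ users, then $\sum_{j\in\mathcal B}I_j(V)\gtrsim I_*(V)$.*

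Part (i) is the aligned image set bound of [12]. Part (ii) is the familiar fact that $L$ outputs determine the input up to noise, used for compound channels in [14]. Appendix B proves both in the form needed here.

The next lemma is the main step for uncoded placement.

**Lemma 5.** *There are a pair $(S,U)$ with $\mathbb ES\le K_F\gamma$ and $\mathbb EU\le K_P\gamma$, and numbers $C_0,\dots,C_{K_F}$ with $C_{K_F}\le\mathrm{NDT}_u$, such that for $0\le m\le K_F$,*
$$mC_m-\sum_{r<m}C_r\ \ge\ \Phi_m:=\mathbb E\big[(K_F-S)\mathbf 1\{S<m\}\big], \tag{9}$$
$$C_m\ \ge\ \Psi_m:=\mathbb E\big[\psi(U)\mathbf 1\{S\le m\}\big]. \tag{10}$$

*Proof.* Let $(S,U)$ count the F-users and P-users that store a uniformly chosen library bit. The cache sizes give the two constraints on the means.

Fix a demand. Let $\mathcal R_k$ be the set of bits that user $k$ requests and does not store. The *label* of such a bit consists of $k$ and the users that store it. Its *rank* is the number of F-users in its label. Let $\mathcal A_m$ be the set of these bits with rank at most $m$. For a set $\mathcal A$ of such bits and a set $\mathcal B$ of users, let $\mathcal A^{-\mathcal B}$ consist of the bits of $\mathcal A$ whose labels avoid $\mathcal B$.

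Put $f_k(\mathcal A)=I_k(V)$ and $g(\mathcal A)=I_*(V)$, where $V$ consists of all library bits outside $\mathcal A$. Since the bits are independent, these set functions are nondecreasing and submodular, and they vanish at $\emptyset$.

Discard from $\mathcal A$ the bits stored by user $k$. The chain rule and Fano's inequality then give
$$f_k(\mathcal A)\gtrsim|\mathcal A\cap\mathcal R_k|+f_k(\mathcal A^{-k}), \tag{11}$$
and the same holds for $g$. Let $f=f_1$ and $C_m=f(\mathcal A_m)$. By Lemma 4(i), $f$ satisfies (11) for every F-user $k$.

*Proof of (9).* List the bits in order of nondecreasing rank. Let $\Delta_b$ be the increase in $f$ when bit $b$ is added to its predecessors. Submodularity gives $f(\mathcal A)\ge\sum_{b\in\mathcal A}\Delta_b$ for every $\mathcal A$, with equality for $\mathcal A=\mathcal A_m$. For an F-user $k$, (11) therefore yields
$$\sum_{b\in\mathcal A_m:\ k\in{\rm label}(b)}\Delta_b\ \ge\ f(\mathcal A_m)-f(\mathcal A_m^{-k})\ \gtrsim\ |\mathcal A_m\cap\mathcal R_k|.$$
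Sum over the F-users. A bit of rank $r$ is counted $r$ times, so the left side becomes
$$\sum_{r=1}^m r(C_r-C_{r-1})=mC_m-\sum_{r<m}C_r.$$
Averaged over a uniformly random demand with distinct files, the right side becomes $\Phi_m$.

*Proof of (10).* If $K_P\le L$, use $C_m\gtrsim f_p(\mathcal A_m)\gtrsim|\mathcal A_m\cap\mathcal R_p|$ and average over the P-users $p$ and the demands.

If $K_P>L$, order the P-users at random as $p_1,\dots,p_{K_P}$, and let $\mathcal B=\{p_1,\dots,p_L\}$. Lemma 4 and (11) give
$$LC_m\gtrsim\sum_{i\le L}f_{p_i}(\mathcal A_m)\gtrsim\sum_{i\le L}|\mathcal A_m\cap\mathcal R_{p_i}|+g(\mathcal A_m^{-\mathcal B}).$$
Applying (11) repeatedly to $g$, as in the acyclic bound of [3], gives
$$g(\mathcal A_m^{-\mathcal B})\gtrsim\sum_{i>L}\big|\mathcal A_m^{-\{p_1,\dots,p_{i-1}\}}\cap\mathcal R_{p_i}\big|.$$

Consider a bit of $\mathcal A_m$ that is requested by a P-user and stored by $u$ other P-users. The sum over $i\le L$ counts it with probability $L/K_P$. The sum over $i>L$ counts it with probability $\frac1{u+1}\binom{K_P-L}{u+1}/\binom{K_P}{u+1}$. Averaged over the demands, such bits have total size $(K_P-u)\Pr(S\le m,U=u)$. The average of the resulting lower bound on $LC_m$ is thus $L\Psi_m$.

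Finally, replace each $C_m$ by its average over the demands, and take a convergent subsequence of codes. ∎

### B. Proof of Theorem 1

*Part (a).* The pairs $(S,U)$ and vectors $(C_m)$ that satisfy Lemma 5 form a nonempty compact set. Choose a member that maximizes $\mathbb ES^2$. Replace its vector by the pointwise least solution of (9) and (10), namely
$$C_0=\Psi_0,\qquad C_m=\max\Big\{\Psi_m,\ \frac1m\Big(\Phi_m+\sum_{r<m}C_r\Big)\Big\}.$$
Let $x_m=\Pr(S=m)$, and let $\sigma_m$ be the slack in (9). Note that $\sigma_0=0$.

We claim that $x_m=0$ whenever $m<K_F$ and $\sigma_m>0$. Suppose instead that some point $(m,u)$ has positive probability. Move mass $\epsilon$ from it to each of $(m-1,u)$ and $(m+1,u)$. Increase $C_{m-1}$ and decrease $C_m$ by $\epsilon\psi(u)$.

This preserves both means and all the inequalities (10). Inequality (9) survives at index $m$ for small $\epsilon$, because it has slack. At indices $m-1$ and $m+1$ its slack grows by $(m-1)\epsilon\psi(u)$ and $(K_F-m-1)\epsilon$, respectively. Elsewhere it is unchanged. But $\mathbb ES^2$ has increased, which is a contradiction.

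It follows that, for all $m<K_F$,
$$C_{m+1}-C_m\ge\frac{K_F-m}{m+1}x_m. \tag{12}$$
Indeed, if $\sigma_m=0$, this follows from
$$\sigma_{m+1}-\sigma_m=(m+1)(C_{m+1}-C_m)-(K_F-m)x_m.$$
If $\sigma_m>0$, then $x_m=0$ and $C_m=\Psi_m\le\Psi_{m+1}\le C_{m+1}$.

Summing (12) from $m$ upward and using (10) gives $\mathrm{NDT}_u\ge C_{K_F}\ge J_m$ for every $m$. Hence $\mathrm{NDT}_u\ge T_{\rm lb}$.

*Part (b).* Let $v_s=(q+1-s)(q+2-s)$ for $s\le q$, and $v_s=0$ for $s>q$. We apply (5) with $\beta_s=v_s/v_0$. The function
$$\ell(s)=(K_F-s)(2q+2-s)-(s-q)(s-q+1)$$
is affine, with slope $-(K_F+3)$. Also $v_0-v_{s+1}\ge(s+1)(2q+2-s)$, with equality for $s\le q+1$. Therefore
$$\frac{K_F-s}{s+1}(v_0-v_{s+1})+v_s\psi(u)\ \ge\ \ell(s)+(s-q)(s-q+1)+v_s\psi(u)\ \ge\ \ell(s)+2\Big(1-\frac u{K_P}\Big).$$
The last step uses $v_s\ge2$ and (4) when $s\le q$, and $(s-q)(s-q+1)\ge2$ when $s>q$. Taking expectations and using (1),
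$$v_0T_{\rm lb}\ge\ell(K_F\gamma)+2(1-\gamma)=v_0R_\Lambda(\gamma).$$

Now suppose that $\mathrm{NDT}_u=R_\Lambda(\gamma)$. Every step above must then be tight for a minimizer of (2), which has three consequences:

- the law is supported on $(q-1,K_P)$, $(q+1,0)$ and the points $(q,u)$ with $u\ge K_P-L$;
- both constraints on the means are equalities;
- $J_0=\dots=J_q=T_{\rm lb}$.

Put $x''=\mathbb E[(U/K_P)\mathbf 1\{S=q\}]$ and $x'=x_q-x''$. The equality $J_q=J_{q-1}$ gives $qx'=(\Lambda-q)x_{q-1}$, which is trivial for $q=0$. The equality $\mathbb ES/K_F=\mathbb EU/K_P$ then gives $(q+1)x_{q+1}=(K_F-q)x''$. The total mass is one and $x_{q-1}+x''=\gamma$, so the masses are those in (7).

Thus $\mathbb E[U\mid S=q]=K_Py$, and the support condition yields $K_P(1-y)\le L$. If $q<K_F$, the inequality $J_{q+1}\le J_q$ reads
$$\psi(0)x_{q+1}\le\frac{K_F-q}{q+1}x_q,$$
that is, $\psi(0)y\le1$. Since $\psi(0)\ge K_P/L$, we obtain $K_Py\le L$. This proves (3). ∎

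### C. Proof of Theorem 2

The placement is now arbitrary. Let $V_k=(Z_1,\dots,Z_k,W_{d_1},\dots,W_{d_k})$, with $V_0$ constant. Define
$$a_k=\tfrac1B\,\mathbb E_{\mathbf d}\,H(W_{d_k}\mid V_{k-1},Z_k),\qquad A_n=\sum_{k\le n}a_k,$$
where the demand is uniform among those with distinct files. The users are not permuted, so the F-users come first.

Fano's inequality gives
$$I_k(V_{k-1})\gtrsim\tfrac1BH(W_{d_k}\mid V_{k-1},Z_k)+I_k(V_k),$$
and the same holds for $I_*$. Chain these inequalities over the F-users by Lemma 4(i). Both parts of Lemma 4 give $L\,I_{K_F}(V_{K_F})\gtrsim I_*(V_{K_F})$, after which we continue over the P-users with $I_*$. Averaging over the demands yields
$$T\gtrsim\Big(1-\frac1L\Big)A_{K_F}+\frac1LA_K .$$
In view of (8), it remains to prove that
$$2A_n\ge\bar A_{\min(n+1,K)}(\gamma),\qquad 1\le n\le K. \tag{13}$$

We first bound $A_n$ by a counting argument of the kind used in [5], [6]. Let $\delta_k=1-a_k$. The first $k$ caches hold at most $kM$ files. Their information about $W_{d_1},\dots,W_{d_{k-1}}$ is on average at least $\sum_{i<k}\delta_i$. The other $N-k+1$ files are independent, and $d_k$ is uniform among them. Hence
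$$(N-k+1)\delta_k\le kM-\sum_{i<k}\delta_i .$$

Equality for all $k$ would give $\delta_k=M\sum_{i=0}^{k-1}(N-i)^{-1}$. By induction, the partial sums of the $\delta_k$ are at most those of this sequence. Since $N\ge K$ and $a_k\ge0$,
$$A_n\ge\underline A_n(\gamma):=\sum_{k\le n}(1-\gamma\theta_k)^+,\qquad \theta_k=\sum_{i=0}^{k-1}\frac K{K-i}.$$

The function $\underline A_n$ is piecewise linear. The right side of (13) is convex in $\gamma$, because $\binom{K-k}j/\binom Kj=\binom{K-j}k/\binom Kk$ is convex in $j$. It therefore suffices to compare them at $\gamma=0$ and at $\gamma=1/\theta_s$ for $s\le n$.

At $\gamma=0$ we have $2n\ge n+1$. At $\gamma=1/\theta_s$, the value of $\underline A_n$ is the mean of $0,\dots,s-1$ under the increasing weights $K/(K-i)$. It is thus at least $(s-1)/2$. Since the right side of (13) is at most $\bar A_K=R_K$, we only need
$$R_K(1/\theta_s)\le s-1.$$

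This is clear for $s=1$. For $s\ge2$, put $\rho=s/(K+1)$ and $\Sigma=\sum_{i=1}^s(K+1-i)^{-1}=\theta_s/K$. By (1), the claim is equivalent to
$$1/\Sigma\ \ge\ (j+1)\big(2-\rho(j+2)\big)\quad\text{for all integers }j\ge0. \tag{14}$$

If $\rho\ge1/2$, the right side is largest at $j=0$. Convexity of $1/x$ gives
$$\Sigma\le\frac s2\Big(\frac1K+\frac1{K+1-s}\Big)\le\frac1{2(1-\rho)},$$
as required.

If $\rho<1/2$, the right side of (14) is at most $(2-\rho)^2/(4\rho)$. Using $s+1\le3s/2$, we get
$$\Sigma\le\rho+\frac{s(s+1)}{2(K+1)(K+1-s)}\le\rho\,\frac{1-\rho/4}{1-\rho}\le\frac{4\rho}{(2-\rho)^2}.$$
The last step holds because $(1-\rho/4)(1-\rho/2)^2\le1-\rho$ on $[0,1/2]$. This proves (13) and Theorem 2. ∎

## VI. Conclusions

For the cache-aided MISO broadcast channel with hybrid CSIT, generic fading and $N\ge K$, we have characterized the delivery time for every number of perfect-CSIT users. The characterization is within $2-1/L$ files under uncoded placement and within a factor of 2 under general placement. Condition (3) states exactly when all the perfect-CSIT users together cost one finite-precision user under uncoded placement. Closing the additive gap when (3) fails remains open, as does the exact trade-off for coded placement.

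## Appendix A: Proof of Lemma 3

For $\gamma=0$, the staircase with $q=u_0=0$ has $\Theta=\Lambda+\mu$, while $T_{\rm lb}\ge K_F+K_P/L$. This gives the claim.

For $\gamma>0$, the same staircase is strictly feasible. By Lagrange duality, it suffices to find, for all $b,c>0$, a staircase such that
$$\Theta+b\bar s+c\bar u\le T_{\rm lb}+1+\frac1L+\gamma(bK_F+cK_P). \tag{15}$$
Multipliers equal to zero are covered by taking limits. Put $v_0=\mu/c$ and $b'=bv_0$.

**Step 1: a sufficient condition.** Suppose that a number $a$ and a sequence $v_0>\dots>v_q>0=v_{q+1}=v_{q+2}=\cdots$ satisfy
$$\frac{\Lambda(v_0-v_{s+1})}{s+1}+\mu\Big(\frac{v_s}{u+1}+u\Big)+b's\ \ge\ a\qquad\text{for all integers }s,u\ge0. \tag{16}$$
Suppose also that equality holds at the points $(s,u_s)$ of a staircase $u_0>\dots>u_q$.

Average these equalities with weights $x_s$. By (6), the terms in $v_1,\dots,v_q$ cancel, leaving $v_0(\Theta+b\bar s+c\bar u)=a$.

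On the other hand, apply (5) with $\beta_s=v_s/v_0$. We have $\frac{K_F-s}{s+1}=\frac\Lambda{s+1}-1$, and (4) gives $\psi(u)\ge\frac\mu{u+1}-\frac1L$. So (16) shows that the right side of (15) is at least $a/v_0$. This proves (15) under the stated condition.

**Step 2: a recursion.** Let $Q(z)$ vanish for $z\le0$ and interpolate $z(z+1)$ linearly between the nonnegative integers. It is convex and nondecreasing. For $z\ge0$ and integers $u\ge0$,
$$Q(z)-Q(z-1)=2z,\qquad \frac{Q(z)}{u+1}+u\ge2z, \tag{17}$$
with equality in the second relation when $u\le z\le u+1$.

Given $a$, define $z_s\ge0$ and $v_{s+1}$ recursively by
$$Q(z_s)=v_s^+,\qquad v_{s+1}=v_0-\frac{s+1}\Lambda\,(a-b's-2\mu z_s). \tag{18}$$
Suppose that this produces $v_0>\dots>v_q>0=v_{q+1}$ and $v_{q+2}\ge0$. Reset $v_s=0$ for all $s>q$. We claim that (16) then holds, with equality whenever $s\le q$ and $u\le z_s\le u+1$.

For $s\le q$, this follows from (17). For $s>q$, we need $\Lambda v_0/(s+1)+b's\ge a$. This expression is convex in $s$. By (18), it is at most $a$ at $s=q$ and at least $a$ at $s=q+1$. It therefore stays at least $a$ afterwards.

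**Step 3: the case $b'\ge\Lambda+2\mu$.** At $a=0$ every $v_s$ is at least $v_0$. At $a=\Lambda v_0+2\mu z_0$ we have $v_1=0$. Between these values, $v_{s+1}\ge v_0$ whenever $s\ge a/b'$, so $\min_sv_s$ is continuous in $a$. Choose $a$ so that $\min_sv_s=0$, and let $q+1$ be the first index at which $v_s$ vanishes.

Put $d_s=z_{s-1}-z_s$ for $s\ge1$, $d_0=0$, and $e_s=2b's+2\mu z_s-a$. Equation (18) gives
$$\Lambda(v_{s+1}-v_s)=e_s-2\mu s\,d_s. \tag{19}$$
Consider the first index $s$ with $v_{s+1}\ge v_s$. There $d_s\ge0$, so $e_s\ge0$. By induction on (19), both $e$ and $v$ are nondecreasing from that index on. Since $v_{q+1}=0$, that index exceeds $q$. Thus $v_0>\dots>v_{q+1}$, and Step 2 applies.

We now show that $d_s\ge1$ for $1\le s\le q$. Choose $s$ in this range with the smallest $d_s$, and suppose that $d:=d_s<1$. Note that $d>0$. Taking differences in (19),
$$\Lambda(v_{s+1}-2v_s+v_{s-1})=2b'-4\mu d+2\mu(s-1)(d_{s-1}-d)>2\Lambda .$$
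However, $v_{s+1}\le Q(z_s-d)$. For $s<q$ this holds because $d_{s+1}\ge d$, and for $s=q$ because $v_{q+1}=0$. Convexity of $Q$ and (17) then give
$$v_{s+1}-2v_s+v_{s-1}\le Q(z_s-d)-2Q(z_s)+Q(z_s+d)\le Q(z_s-1)-2Q(z_s)+Q(z_s+1)=2.$$
This is a contradiction. Hence the integers $u_s=\lfloor z_s\rfloor$, $0\le s\le q$, are strictly decreasing. They form a staircase, and Step 1 gives (15).

**Step 4: the case $b'<\Lambda+2\mu$.** First consider the boundary $b'=\Lambda+2\mu$. Take $a=2(\Lambda+\mu)z_0$ and $q=\lceil z_0\rceil-1$. By (17) and induction, the recursion (18) gives
$$v_{s+1}=v_0-(s+1)(2z_0-s)=Q(z_0-s-1),\qquad s\le q.$$
It also gives $v_{q+2}\ge2(q+1-z_0)\ge0$. Thus $z_s=z_0-s$ for $s\le q$, and Steps 1 and 2 prove (15) for the staircase $u_s=q-s$.

For this staircase, (6) reads $\Lambda u_{s-1}x_{s-1}=\mu sx_s$. Summing over $s$ gives
$$\Lambda\bar u=\mu\bar s. \tag{20}$$

Now let $b'<\Lambda+2\mu$, that is, $\mu b<(\Lambda+2\mu)c$. Choose $\eta>0$ so that $(b_0,c_0)=(b+\eta\mu,\ c-\eta\Lambda)$ lies on the boundary. Both coordinates are then positive. Take the staircase just constructed for $(b_0,c_0)$.

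By (20), the left side of (15) is the same for $(b,c)$ as for $(b_0,c_0)$. The right side for $(b,c)$ exceeds that for $(b_0,c_0)$ by $\gamma\eta(\Lambda K_P-\mu K_F)$. This is nonnegative, since $\mu\le K_P$. Hence (15) holds for $(b,c)$ as well. ∎

## Appendix B: Proof of Lemma 4

All constants below depend only on $K$, $L$ and the bounds on the channel coefficients and their densities.

*Part (i).* We follow the method of [12]. Assume $j\ne k$. Round $\mathbf X(t)$ to a vector $\bar{\mathbf X}(t)$ of Gaussian integers, and round $\mathbf h_i(t)\bar{\mathbf X}(t)$ to a Gaussian integer $\bar Y_i(t)$. Since $Y_i(t)-\bar Y_i(t)$ has bounded second moment,
$$B\,I_i(V)=H(\bar Y_i^{[\tau]}\mid V,\mathcal H)+O(\tau).$$

Drop the superscripts. Condition on $V$ and on all the coefficients except $G=\mathbf h_k^{[\tau]}$. Then $G$ is independent of $(\bar{\mathbf X},\bar Y_j)$ and has bounded density.

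For each value $w$ of $\bar Y_j$, draw $\xi(w)$ from the law of $\bar{\mathbf X}$ given $\bar Y_j=w$, independently of everything else. Replacing $\bar{\mathbf X}$ by $\xi(\bar Y_j)$ leaves the joint law unchanged. Hence
$$H(\bar Y_k\mid G)\ge H(\bar Y_k\mid G,\xi)=H(\bar Y_j)-H(\bar Y_j\mid\bar Y_k,G,\xi).$$

Call $w$ and $w'$ *aligned* if $\xi(w)$ and $\xi(w')$ produce the same $\bar Y_k$. Whenever $|w(t)-w'(t)|\ge3$, some coordinate of the two inputs at time $t$ differs by at least a constant times $|w(t)-w'(t)|$. Alignment then confines the corresponding coefficient of $\mathbf h_k(t)$, given the others, to a disc of area $O(|w(t)-w'(t)|^{-2})$. By bounded density,
$$\Pr(w,w'\text{ aligned})\le\prod_{t=1}^\tau\frac{C}{1+|w(t)-w'(t)|^2}.$$

Bound the conditional entropy by the cross-entropy with the weights $e^{-\|w'\|^2/P}$, normalized on the aligned set. Jensen's inequality gives
$$H(\bar Y_j\mid\bar Y_k,G,\xi)\le\frac{\log e}{P}\,\mathbb E\|\bar Y_j\|^2+\tau\log\sup_{z\in\mathbb Z[i]}\sum_{z'\in\mathbb Z[i]}\frac{Ce^{-|z'|^2/P}}{1+|z-z'|^2}.$$
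The inner sum is $O(\log P)$, as one sees by separating the terms with $|z-z'|^2\le P$. After averaging over the conditioning, the first term is $O(\tau)$ by the power constraint. The total is $O(\tau\log\log P)$, which proves (i).

*Part (ii).* The noises are independent, so the information carried jointly by the outputs in $\mathcal B$ is at most $B\sum_{j\in\mathcal B}I_j(V)$. This settles the case $K\le L$.

If $K>L$, let $\mathbf H_{\mathcal B}(t)$ be the channel matrix of the users in $\mathcal B$. For $i\notin\mathcal B$, the difference $Y_i-\mathbf h_i\mathbf H_{\mathcal B}^{-1}Y_{\mathcal B}$ contains only noise. The remaining outputs therefore add at most
$$\sum_t\sum_{i\notin\mathcal B}\mathbb E\log\big(1+\|\mathbf h_i(t)\mathbf H_{\mathcal B}(t)^{-1}\|^2\big)$$
bits. This is $O(\tau)$, because the coefficients are bounded, their density is bounded, and $\log|\det|$ is locally integrable. ∎
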